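# Overtraining in Batch Learning of Multilayer Perceptrons and Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization error along steepest descent learning when the network is fixed and the number $N$ of training data tends to infinity. Fukumizu conjectured that overtraining accompanies every overrealizable target. He obtained it for an approximate learning equation of linear networks with balanced initial weights and isotropic inputs. We prove overtraining for the exact gradient flow of sigmoidal perceptrons, at arbitrarily degenerate singularities. It suffices that noiseless learning reach the target with one hidden unit whose activation is neither constant nor a copy of a target unit, and this condition cannot be dropped. For linear networks we determine the limit law of the amount of overtraining, for almost every initial value and any nonsingular input covariance.

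## 1 Introduction

This paper concerns *overtraining*, the increase of the generalization error $E_{gen}$ while batch learning continues to reduce the empirical error. Its effect is small in regular models ([2]). Fukumizu ([1]) observed that it is pronounced in *overrealizable* cases, where a smaller network realizes the target, and conjectured that it is universal in such cases. His theorem gives $E_{gen}(t)<E_{gen}(\infty)$ on a certain time interval for three-layer linear neural networks (LNN). It concerns an approximation of the learning equation, and it assumes equal input and output dimensions, isotropic inputs, exactly balanced initial weights and further technical conditions. For multilayer perceptrons (MLP) his evidence is experimental.

Later work gives error bounds for early stopping in matrix factorization from small initial values ([3],[4]). For nonlinear networks, Montanari and Urbani ([5]) derive a late increase of the test error in a high-dimensional limit, by a non-rigorous mean field analysis. Maleknia and Sato ([6]) study the minimizers of the noisy empirical error of MLP, and conjecture that learning passes near the true parameters before it overfits. For the maximum likelihood estimator of a singular model, the training and generalization errors are known to be asymptotically symmetric ([7],[8]). These results do not prove that the generalization error of an overrealizable MLP rises along the trajectory.

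We show that the symmetry holds along the trajectory, on the time scale $N$, for general analytic models (Theorem 1). From it we prove the existence of overtraining in MLP with any numbers of inputs, outputs and redundant units (Theorem 2). At nondegenerate true parameters we obtain the limit of the learning curve, and find that learning becomes steepest *ascent* of the generalization error (Theorem 3). For LNN we remove the restrictions of [1] on the equation, the dimensions and the covariance. For almost every initial value, we give a necessary and sufficient condition for overtraining of order $1/N$ and the limit law of its size (Theorem 4).

## 2 Learning in analytic networks

We consider a model $f(x;\theta)$ with $x\in\mathbb R^L$, $\theta\in\mathbb R^p$ and values in $\mathbb R^M$. The main examples are the MLP and the LNN with $H$ hidden units,

$$f(x;\theta)=\sum_{j=1}^H w_j\,s(\omega_j\cdot\tilde x)+\eta,\qquad f(x;A,B)=BAx. \tag{1}$$

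Here $s(t)=1/(1+e^{-t})$, $\tilde x=(x,1)$, $\omega_j=(u_j,\zeta_j)$ and $w_j,\eta\in\mathbb R^M$. The matrix $A$ is $H\times L$ and $B$ is $M\times H$. Let $r\le H$ be the smallest number of hidden units that realizes the true function $f$. The case $r<H$ is *overrealizable*, and the case $r=H$ is *regular*.

The data $(x^{(\nu)},y^{(\nu)})$, $1\le\nu\le N$, are independent samples with $x\sim q$ and $y=f(x)+v$. The noise $v$ is independent of $x$, with mean $0$ and covariance $\sigma^2I_M$, $\sigma>0$. It need not be Gaussian. Let $\mathcal H=L^2(q;\mathbb R^M)$ and $F_\theta=f(\cdot;\theta)-f$. The generalization error and the centered empirical error are

$$K(\theta)=\|F_\theta\|_{\mathcal H}^2,\qquad K_N(\theta)=\frac1N\sum_{\nu=1}^N\Big(|y^{(\nu)}-f(x^{(\nu)};\theta)|^2-|v^{(\nu)}|^2\Big). \tag{2}$$

We call $\Theta_0=\{K=0\}$ the set of *true parameters*. Batch learning is the flow

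$$\dot\theta=-\nabla K_N(\theta), \tag{3}$$

which exists for all $t\ge0$ because $K_N$ is bounded below. We write $E_{gen}(t)=K(\theta(t))$ and $\varepsilon=N^{-1/2}$. The flow $\dot\theta=-\nabla K$ is called *noiseless learning*. We make two assumptions.

**(A)** Each parameter has a complex neighborhood to which $f(x;\cdot)$ extends holomorphically for almost all $x$, and on which $\sup_\theta|f(x;\theta)|$ is in $L^2(q)$.

**(B)** The initial value $\theta(0)$ is fixed, and noiseless learning from it converges to a true parameter $\theta^*$.

Assumption (A) holds for sigmoidal networks of any depth with bounded inputs, and for LNN if $\mathrm E|x|^2<\infty$. Nothing is assumed about the Fisher information at $\theta^*$ or the speed of convergence in (B).

## 3 Learning curves – Arbitrary Singularities –

### 3.1 Local form of the empirical error

As in singular learning theory ([8]), we describe $\Theta_0$ by an ideal. Fix $\theta^\circ\in\mathbb R^p$. In the ring of holomorphic germs at $\theta^\circ$, let $\mathfrak m$ be the maximal ideal, and let $I$ be generated by the functions $\langle F_\theta,e\rangle$, $e\in\mathcal H$. The ring is Noetherian, so $I$ has generators

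$$g_i(\theta)=\langle F_\theta,e_i\rangle\quad(1\le i\le m)$$

with orthonormal $e_i$. A *jet functional* is a finite linear combination of partial derivatives at $\theta^\circ$, order zero included. Krull's theorem says that $I=\bigcap_k(I+\mathfrak m^k)$. Hence a germ belongs to $I$ if every jet functional that annihilates $I$ also annihilates the germ.

**Lemma 1.** *Near $\theta^\circ$ we have $F_\theta(x)=\sum_i g_i(\theta)h_i(x;\theta)$, where the $h_i$ satisfy (A) at $\theta^\circ$.*

*Proof.* If a jet functional $\lambda$ annihilates $I$, then $\lambda F=0$ in $\mathcal H$. Such $\lambda$ form a space of countable dimension. Thus, for almost every $x$, the components of $F_\theta(x)$ belong to $I$.

We use Cartan's division theorem with bounds ([9], Section II.D). For a small polydisc $P$ about $\theta^\circ$, there are a smaller polydisc $P'$ and a constant $C$ with the following property. Every bounded holomorphic $a$ on $P$ with germ in $I$ equals $\sum g_ia_i$ on $P'$, with holomorphic $a_i$ and $\sup_{P'}|a_i|\le C\sup_P|a|$.

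Choose the holomorphic solution $(a_i)$ of least norm in $L^2(P')$. It depends linearly and boundedly on $a$, and it is real at real points if $a$ is. Apply this operator to the components of $F_\theta(x)$, and shrink $P'$ to obtain a bound on the supremum. ∎

Cover $\mathbb R^p$ by countably many such neighborhoods, called *charts*, one of them centered at $\theta^*$. In each chart put

$$Q_{ij}=\langle h_i,h_j\rangle,\quad (Q_N)_{ij}=\frac1N\sum_\nu (h_i\cdot h_j)(x^{(\nu)};\theta),\quad (z_N)_i=\varepsilon\sum_\nu v^{(\nu)}\cdot h_i(x^{(\nu)};\theta).$$

Lemma 1 and Bessel's inequality give

$$|g|^2\le K=g^TQg,\qquad K_N=g^TQ_Ng-2\varepsilon\, g\cdot z_N. \tag{4}$$

Let $W$ be the centered Gaussian process on $\mathcal H$ with covariance $\sigma^2\langle\cdot,\cdot\rangle$, and let $z_i(\theta)=W(h_i(\theta))$. Apply the law of large numbers, and the central limit theorem in the Hilbert space of square integrable holomorphic functions. They show that $(Q_N,z_N)\to(Q,z)$ in law, jointly in all charts and locally uniformly with all derivatives.

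By Skorokhod's representation theorem, we may assume that this convergence is almost sure. In the proofs we fix a sample point and take $N$ large. Constants $c,C>0$ may depend on the sample point but not on $N$.

On each compact set, eq.(4) implies

$$K/2-C/N\le K_N\le 2K+C/N. \tag{5}$$

In terms of $\gamma=g/\varepsilon$ and the residual $\rho=z_N-Q_N\gamma$, it also gives

$$NK_N=-\gamma^TQ_N\gamma-2\rho\cdot\gamma, \tag{6}$$

$$\nabla K_N=-2\varepsilon\,Dg^T\rho+\varepsilon^2\big(\gamma^T(\nabla Q_N)\gamma-2\gamma\cdot\nabla z_N\big), \tag{7}$$

where $Dg$ is the Jacobian matrix of $g$.

### 3.2 Dynamics of the two errors

We call a set or map *definable* if it is globally subanalytic. This class contains analytic functions restricted to compact balls, and is closed under first-order definitions. We use its standard properties ([10]): definable choice, decomposition into $C^k$ cells, the fact that definable maps do not raise dimension, and the Puiseux expansion of definable functions of one variable.

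Let $\theta^\circ$ be a true parameter in a chart, and let $c>0$. Define $\Lambda_c(\theta^\circ)$ as the set of $(\gamma,\rho)\in\mathbb R^{2m}$ for which there are sequences with

$$\varepsilon_n\downarrow0,\quad\theta_n\to\theta^\circ,\quad g(\theta_n)/\varepsilon_n\to\gamma,\quad\rho_n\to\rho,\quad|Dg(\theta_n)^T\rho_n|\le c\,\varepsilon_n.$$

This set is definable and nonrandom. The next lemma adapts the classical isotropy of limits of conormal vectors (see [11]).

**Lemma 2.** *Along every definable $C^1$ curve $(\gamma(u),\rho(u))$ in $\Lambda_c(\theta^\circ)$ we have $\rho\cdot\gamma'=0$. Moreover, $\rho\cdot\gamma=0$ on $\Lambda_c(\theta^\circ)$.*

*Proof.* For $\delta>0$ let $X_\delta=\{(\theta,g(\theta)/\delta,\rho):|Dg(\theta)^T\rho|\le c\delta\}$, with $\theta$ in a small closed ball about $\theta^\circ$. The distance from $(\theta^\circ,\gamma(u),\rho(u))$ to $X_\delta$ is definable in $\delta$ and has lower limit $0$. It therefore tends to $0$ as $\delta\to0$. Choose a nearest point $(\theta,\gamma,\rho)(u,\delta)$ definably.

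Take a $C^2$ cell decomposition of the $(u,\delta)$ domain adapted to the signs of the second $u$-derivatives of its coordinates. All but finitely many $u$ then have a neighborhood on which each coordinate is convex for all small $\delta$, or concave for all small $\delta$. If convex functions converge pointwise to a $C^1$ function, their derivatives converge too. At these $u$ we thus have $\partial_u\theta\to0$ and $\partial_u\gamma\to\gamma'(u)$. Since

$$|\rho\cdot\partial_u\gamma|=\delta^{-1}|(Dg^T\rho)\cdot\partial_u\theta|\le c\,|\partial_u\theta|,$$

we get $\rho\cdot\gamma'=0$ there, and everywhere by continuity.

If $(\gamma,\rho)\in\Lambda_c$, replacing $\varepsilon_n$ by $\varepsilon_n/u$ shows that $(u\gamma,\rho)\in\Lambda_{2c}$ for $0<u<2$. The first assertion for this curve gives the second. ∎

**Lemma 3.** *Suppose that, along a subsequence, $\theta_N$ is bounded, $NK_N(\theta_N)\le C$ and $N|\nabla K_N(\theta_N)|\le C$. Then $N(K+K_N)(\theta_N)\to0$.*

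*Proof.* By eq.(5), $K(\theta_N)=O(1/N)$. Every further subsequence thus has one along which $\theta_N\to\theta^\circ\in\Theta_0$ and $(\gamma,\rho)$ converges. By eq.(7), the limit lies in some $\Lambda_c(\theta^\circ)$. Now use eq.(6) and Lemma 2. ∎

**Lemma 4.** *There are times $T_N=o(N)$ such that $\theta(T_N)\to\theta^*$ and $K_N(\theta(T_N))\le C/N$. If $Dg(\theta^*)$ is surjective, we can take $T_N=O(\log N)$.*

*Proof.* We first derive a Łojasiewicz inequality that survives the noise. Take a closed ball $\mathcal B$ about $\theta^*$ in its chart, and put

$$\mu(\delta)=\inf\Big\{\frac{|Dg(\theta)^Tb|}{\delta}:\ \theta\in\mathcal B,\ |g(\theta)|=\delta,\ |b|\le1+\sup_{\mathcal B}\|Q\|,\ b\cdot g(\theta)\ge\frac\delta2\Big\}.$$

If $\mu$ were bounded along a sequence $\delta\to0$, we would obtain a point of some $\Lambda_c(\theta^\circ)$ with $\rho\cdot\gamma\ge1/2$, contrary to Lemma 2. So $\mu\to\infty$. By the Puiseux expansion, there is $\kappa\in(0,1)$ with $\mu(\delta)\ge\delta^{-\kappa}$ for small $\delta$.

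Choose $C_1\ge1$ such that $|z_N|\le C_1/4$ on $\mathcal B$, and take $N$ so large that $\|Q_N-Q\|\le1/4$ there. Where $|g|\ge C_1\varepsilon$, the vector $b=(Q_Ng-\varepsilon z_N)/|g|$ satisfies the constraints in the definition of $\mu$. In this region we also have

$$|g|^2/4\le K_N\le C|g|^2,\qquad \nabla K_N=2|g|\,Dg^Tb+O(|g|^2).$$

Hence $|\nabla K_N|\ge cK_N^{1-\kappa/2}$ on the part of a smaller ball $\mathcal B'$ where $|g|\ge C_1\varepsilon$. While the trajectory is in this part,

$$\frac d{dt}K_N^{\kappa/2}\le-c|\dot\theta|,\qquad\frac d{dt}K_N^{\kappa-1}\ge c. \tag{8}$$

On bounded time intervals, the solution of eq.(3) converges to noiseless learning. By (B) and a diagonal argument, there are times $t_0(N)\le\log N$ with $\theta(t_0(N))\to\theta^*$, and so $K_N(\theta(t_0(N)))\to0$. Let $T_N$ be the first time from $t_0(N)$ on at which $|g|\le C_1\varepsilon$.

By the first inequality in (8), the length of the path between these times tends to $0$, so the path stays in $\mathcal B'$. By the second, $T_N-t_0(N)=O(N^{1-\kappa})$. If $Dg(\theta^*)$ is surjective, then $|\nabla K_N|\ge cK_N^{1/2}$ in the same region, and $K_N$ decays exponentially. ∎

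Let $\Theta$ be compact. If $t\ge T_N$ and $\theta(t)\in\Theta$, eq.(5) and the Cauchy–Schwarz inequality give

$$E_{gen}(t)\le\frac CN,\qquad\int_{T_N}^t|\nabla K_N|^2dt'\le\frac CN,\qquad|\theta(t)-\theta(T_N)|^2\le\frac{Ct}N. \tag{9}$$

In particular, the trajectory stays near $\theta^*$ for a time proportional to $N$. We introduce the slow time $\tau=t/N$ and the function

$$\ell_N(\tau)=-NK_N(\theta(\tau N)),\qquad \ell_N'(\tau)=|N\nabla K_N|^2\ge0.$$

**Theorem 1 (Symmetry of learning curves).** *Assume (A) and (B). For every compact $\Theta$ and $0<\tau_1<\tau_2$,*

$$\int_{\tau_1}^{\tau_2}\mathbf 1\{\theta(\tau N)\in\Theta\}\,\big|NE_{gen}(\tau N)-\ell_N(\tau)\big|\,d\tau\to0\quad\text{in probability}.$$

*Proof.* The integrand is bounded by eqs.(5) and (9). By eq.(9), the set of $\tau\in[\tau_1,\tau_2]$ with $\theta(\tau N)\in\Theta$ and $N|\nabla K_N|>b$ has measure at most $C/b^2$. Outside this set the integrand tends to $0$ uniformly, by Lemma 3. Let $N\to\infty$ and then $b\to\infty$. ∎

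On this time scale, then, any decrease of the empirical error is matched by an equal increase of the generalization error. To obtain overtraining, we must show that the empirical error keeps decreasing at order $1/N$.

### 3.3 Overtraining in multilayer perceptrons

For MLP we assume that $q$ has a density with bounded support. Let $\omega_1^0,\dots,\omega_r^0$ be the hidden weights of a minimal network for $f$. Since $s(-t)=1-s(t)$, the weights $\omega$ and $-\omega$ play the same role. We call the unit $j$ of $\theta^*$ *free* if

$$u_j^*\ne0\quad\text{and}\quad\omega_j^*\ne\pm\omega_i^0\ \text{ for all } i\le r.$$

Free units may coincide with one another, and there is no condition on the remaining units.

The initial values for which (B) holds with a free unit form an open set. Indeed, the first inequality in (8) also holds for $K$. Hence a noiseless trajectory that comes near $\theta^*$ converges to a true parameter near $\theta^*$. This open set is nonempty in every overrealizable case, since we may add units with zero output weights to a minimal network. For the target $f=0$ of the experiments in [1], it suffices that some $u_j(0)\neq0$ and that the initial output weights and bias be small enough.

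We need an extension of the independence argument by poles in [12].

**Lemma 5.** *Let $\Omega$ contain one vector from each pair $\pm(u,\zeta)$ with $u\neq0$. The monomials $x^\beta$ and the functions $x^\beta s^{(k)}(\omega\cdot\tilde x)$, $k\ge0$, $\omega\in\Omega$, are linearly independent in $L^2(q)$.*

*Proof.* A linear relation holds on a set of positive measure, and hence is an identity of meromorphic functions on $\mathbb C^L$. Suppose it involves some $\omega$. Take one with the largest $|u|$, and let $P(x)s^{(k)}(\omega\cdot\tilde x)$, with a polynomial $P\ne0$, be its term of highest $k$.

The poles of $s$ are the odd multiples of $i\pi$. For an odd prime $n$, consider the hyperplane $\omega\cdot\tilde x=i\pi n$. It is polar for another $\omega'$ in the relation only if $\omega'=c\omega$ with $0<|c|<1$ and $cn\in\mathbb Z$. For each $\omega'$ this happens for at most one prime. On all the other hyperplanes, the pole of order $k+1$ forces $P$ to vanish. Thus $P$ vanishes on infinitely many parallel hyperplanes, a contradiction. ∎

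**Theorem 2 (Existence of overtraining in MLP).** *Assume (B), and suppose that $\theta^*$ has a free unit. For every $\alpha>0$ there are $\delta>0$ and nonrandom times $t_1(N)<t_2(N)$, both of exact order $N$, such that*

$$\Pr\Big\{E_{gen}(t_1)+\frac\delta N\le E_{gen}(t_2)\Big\}\ge1-\alpha \tag{10}$$

*for all large $N$. Moreover, for every compact $\Theta$ and all large $N$, the probability that $\theta(t)$ converges to a point of $\Theta$ with $E_{gen}(\infty)<E_{gen}(t_1)+\delta/N$ is at most $\alpha$.*

The idea is to shift the biases of a group of free units together. This acts on the error as a differentiation, which leads out of every finite-dimensional space. A dimension count then shows that learning almost never stalls near $\theta^*$.

*Proof.* We work in the chart centered at $\theta^*$ and write $h_i^*=h_i(\theta^*)$.

*Step 1: the shift.* Let $\omega^\circ=\omega^*_{j_0}$ be the weight of a free unit, and choose $\Omega\ni\omega^\circ$. Let $J$ be the set of $j$ with $\omega_j^*=\varsigma_j\omega^\circ$, $\varsigma_j=\pm1$, and put

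$$V=\sum_{j\in J}\varsigma_j\frac{\partial}{\partial\zeta_j}.$$

On the span of the functions of Lemma 5, with coefficients in $\mathbb R^M$, define a linear map $\Psi$. It sends $x^\beta s^{(k)}(\omega^\circ\cdot\tilde x)$ to $x^\beta s^{(k+1)}(\omega^\circ\cdot\tilde x)$, and sends the other basis functions to $0$.

Up to a term constant in $x$, a unit $j\in J$ contributes $\varsigma_jw_js(\varsigma_j\omega_j\cdot\tilde x)$, and $V$ replaces $s$ by $s'$ in this expression. The map $\Psi$ annihilates $f$, because the unit $j_0$ is free. It also annihilates constants and all derivatives at $\theta^*$ of the units outside $J$; for units with $u_j^*=0$, these derivatives are polynomials. Therefore

$$\lambda(VF)=\Psi(\lambda F)\quad\text{for every jet functional }\lambda\text{ at }\theta^*. \tag{11}$$

If $\lambda$ annihilates $I$, then $\lambda F=0$, and so $\lambda(VF)=0$. By Krull's theorem, $\langle VF,e\rangle\in I$ for all $e\in\mathcal H$. In particular, $Vg_i\in I$.

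Suppose that $\theta_n\to\theta^*$ and $g(\theta_n)/\varepsilon_n\to\gamma$. Then $F_{\theta_n}/\varepsilon_n$ tends to $D=\sum\gamma_ih_i^*$, and $\gamma_i=\langle D,e_i\rangle$. For $a=\sum a_ig_i\in I$, the quotient $a(\theta_n)/\varepsilon_n$ tends to $\sum a_i(\theta^*)\gamma_i$. This limit is a linear functional on $I$ that vanishes on $\mathfrak mI$. By the Artin–Rees lemma, $I\cap\mathfrak m^k\subset\mathfrak mI$ for some $k$, so the functional extends to a jet functional $\lambda$.

It follows that $D=\lambda F$. By eq.(11), $VF_{\theta_n}/\varepsilon_n$ converges weakly to $\Psi D$. Applying $V$ to $F=\sum g_ih_i$, we obtain

$$\Psi D=\sum_i\hat\gamma_ih_i^*+\sum_i\gamma_iVh_i(\theta^*),\qquad\hat\gamma=\lim Vg(\theta_n)/\varepsilon_n. \tag{12}$$

Let $\mathcal E$ be the span of the $h_i^*$ and the $Vh_i(\theta^*)$, and let $n_0$ be its dimension. It contains $D$ and $\Psi D$. It also contains the derivative $\varphi$ of $F$ at $\theta^*$ with respect to the first component of $w_{j_0}$. Since $\varphi=(s(\omega^\circ\cdot\tilde x),0,\dots,0)$, the functions $\varphi,\Psi\varphi,\Psi^2\varphi,\dots$ are linearly independent.

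*Step 2: the dimension count.* Let $\Gamma_c$ be the set of $(D,R)\in\mathcal E\times\mathcal E$ such that, for some $\gamma$,

$$D=\sum\gamma_ih_i^*,\qquad\big(\gamma,(\langle R,h_i^*\rangle)_i\big)\in\Lambda_c(\theta^*),\qquad\langle R,\varphi\rangle=\langle R,\Psi D\rangle=0.$$

It is definable, because $\Psi$ enters only as a linear map between finite-dimensional spaces. We claim that $\dim\Gamma_c<n_0$.

Otherwise, take a $C^3$ cell of $\Gamma_c$ of dimension at least $n_0$. Choose an open piece on which $(D,R)\mapsto D$ has constant rank $k$ and maps onto a $k$-dimensional submanifold $S$. By Lemma 2, $\langle R,D'\rangle=0$ along definable $C^1$ curves in the cell, so $R\perp T_DS$. The fiber over $D$ has dimension at least $n_0-k$ and lies in $(T_DS)^\perp$. It is therefore open in that space.

Both $\varphi$ and $\Psi D$ are orthogonal to the whole fiber. Hence the constant vector field $\varphi$ and the linear vector field $D\mapsto\Psi D$ are tangent to $S$. Their Lie bracket, the constant field $\Psi\varphi$, is then tangent to $S$. Repeating this, we find $\Psi^l\varphi\in T_DS$ for all $l$. This contradicts their independence and proves the claim.

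*Step 3: learning does not stall.* Let $Z\in\mathcal E$ be the nondegenerate Gaussian vector that represents $W$ on $\mathcal E$. Suppose that, along a subsequence,

$$\theta_N\to\theta^*,\qquad NK_N(\theta_N)\le C,\qquad N\nabla K_N(\theta_N)\to0. \tag{13}$$

By eq.(5), we may assume that $g(\theta_N)/\varepsilon\to\gamma$. Define $D$ as in Step 1 and put $R=Z-D$. Then $\rho\to(\langle R,h_i^*\rangle)_i$, and eq.(7) places the limit of $(\gamma,\rho)$ in $\Lambda_c(\theta^*)$ for some integer $c$. Eqs.(7) and (12) also give

$$\varepsilon^{-1}\frac{\partial K_N}{\partial (w_{j_0})_1}\to-2\langle R,\varphi\rangle,\qquad\varepsilon^{-2}\,VK_N\to-2\langle R,\Psi D\rangle.$$

Both limits vanish by (13). Thus $Z$ lies in $\bigcup_{c\in\mathbb N}\{D+R:(D,R)\in\Gamma_c\}$, which is a null set by Step 2. Almost surely, no sequence satisfies (13).

*Step 4: conclusion.* Let $C$ be the constant of Lemma 4. By Step 3, there is almost surely a $c\in(0,1)$ such that, for large $N$,

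$$N|\nabla K_N|\ge c\quad\text{on}\quad\{|\theta-\theta^*|\le c,\ NK_N\le C\}.$$

By eq.(9), the trajectory stays in this set from $T_N$ until a time proportional to $N$. We can therefore choose nonrandom $c_0,\tau_0>0$ for which the following event has probability greater than $1-\alpha/2$: for all large $N$ and all $\tau\in[\tau_0,4\tau_0]$,

$$|\theta(\tau N)-\theta^*|\le1\quad\text{and}\quad\ell_N'(\tau)\ge c_0.$$

By Theorem 1 and Fubini's theorem, there are nonrandom $\tau_1(N)\in[\tau_0,2\tau_0]$ and $\tau_2(N)\in[3\tau_0,4\tau_0]$ at which the integrand of Theorem 1, for this unit ball, tends to $0$ in probability. On the above event, $\ell_N(\tau_2)-\ell_N(\tau_1)\ge c_0\tau_0$. This proves eq.(10) with $t_i=\tau_iN$ and $\delta=c_0\tau_0/2$.

Finally, a limit $\theta(\infty)\in\Theta$ is a critical point of $K_N$. Lemma 3 and the monotonicity of $\ell_N$ give $NE_{gen}(\infty)\ge\ell_N(\tau_2)-o(1)$, which proves the last assertion. ∎

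## 4 Solvable dynamics at nondegenerate true parameters

We now derive the limit of the learning curve where $\Theta_0$ is smooth, and apply it to LNN.

### 4.1 Limit of learning dynamics

Let $\mathcal T_\theta\subset\mathcal H$ be the span of the first derivatives of $f(\cdot;\theta)$ in $\theta$. We call a true parameter $\theta$ *nondegenerate* if $\Theta_0$ contains a submanifold through $\theta$ of codimension $d=\dim\mathcal T_\theta$.

At such a point, take an orthonormal basis $e_1,\dots,e_d$ of $\mathcal T_\theta$. Then $Dg$ is surjective, and the manifold $\{g=0\}\supset\Theta_0$ coincides locally with $\Theta_0$. Hence these $g_i$ generate $I$, and the $h_i$ form a basis of $\mathcal T$ at nearby true parameters. The nondegenerate points thus form a manifold $\mathcal M$, whose components may differ in dimension. We include charts of this kind covering $\mathcal M$ in our family.

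On $\mathcal M$ define

$$G(\theta)=z^TQ^{-1}z=\sum_{i=1}^dW(a_i)^2,$$

where $a_1,\dots,a_d$ is any orthonormal basis of $\mathcal T_\theta$. Each $G(\theta)$ has the law $\sigma^2\chi^2_d$. Slow motion along a manifold of minima is familiar from the study of stochastic gradient descent ([13]). Here it is driven by the fixed sample.

**Theorem 3.** *Assume (A), (B) and $\theta^*\in\mathcal M$. Let $\vartheta$ solve*

$$\frac{d\vartheta}{d\tau}=+\,\mathrm{grad}_{\mathcal M}\,G(\vartheta),\qquad\vartheta(0)=\theta^*. \tag{14}$$

*Let $t_N/\log N\to\infty$ and $t_N/N\to0$. On the probability space of Section 3.1, almost surely, for every $\tau_0>0$ in the interval of existence of $\vartheta$,*

$$\sup_{t_N\le t\le\tau_0N}\big|NE_{gen}(t)-G(\vartheta(t/N))\big|\to0.$$

*In particular, $NE_{gen}(t_N)\to G(\theta^*)$.*

*Proof.* Take a compact neighborhood $\Theta$ of $\vartheta([0,\tau_0])$ with $\Theta\cap\Theta_0\subset\mathcal M$. Choose it so that it is covered by finitely many charts in which $Dg$ is surjective and $Q$ is invertible. We follow the trajectory from $T_N=O(\log N)$ until it leaves $\Theta$.

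By eq.(9), $\gamma$ and $\rho$ are bounded. Eq.(7) gives $\dot\theta=2\varepsilon Dg^T\rho+O(\varepsilon^2)$, and hence

$$\dot\rho=-2Q_N\,Dg\,Dg^T\rho+O(\varepsilon).$$

Thus $U=\rho^TQ_N^{-1}\rho$ satisfies $\dot U\le-cU+C\varepsilon$. Since $\dot\theta=O(\varepsilon)$, each time interval of length $\log N$ is spent in a single chart. Therefore $\rho\to0$ uniformly for $t\ge T_N+\log N$. For these times,

$$\gamma=Q^{-1}z+o(1),\qquad NE_{gen}=z^TQ^{-1}z+o(1).$$

Let $\Pi(\theta)$ be the orthogonal projection onto $\ker Dg(\theta)$. It removes the first term of eq.(7), so

$$\Pi\frac{d\theta}{d\tau}=\Pi\big(2\gamma\cdot\nabla z_N-\gamma^T(\nabla Q_N)\gamma\big)=\Pi\,\nabla(z^TQ^{-1}z)+o(1).$$

Consider the paths $\tau\mapsto\theta(\max\{\tau N,T_N\})$ on $[0,\tau_0]$, stopped at $\partial\Theta$. By eq.(9), their derivatives are bounded in $L^2$. Along subsequences, the paths converge uniformly and their derivatives converge weakly. Any limit starts at $\theta^*$ and lies in $\mathcal M$, so $\Pi$ fixes its velocity. It therefore solves eq.(14) up to the limit of the stopping times. By uniqueness it is $\vartheta$, which does not meet $\partial\Theta$. Hence no stopping occurs for large $N$, and the assertion follows. ∎

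If $\mathcal T_\theta$ is constant on $\mathcal M$ near $\theta^*$, then so is $G$, and $\vartheta\equiv\theta^*$. The learning curve is then *flat*, in the sense that for every $\tau_0$,

$$N\sup_{t_N\le t\le\tau_0N}|E_{gen}(t)-E_{gen}(t_N)|\to0\quad\text{in probability}.$$

**Corollary.** *Under (B), the learning curve of an MLP is flat in each of the following cases.*

*(i) The target is regular.*

*(ii) $M=1$, $H=r+1$, and $\theta^*$ consists of the $r$ units of the target and one unit with $u_H^*=0$ and $w_H^*\ne0$.*

*Proof.* In case (i), minimality gives $w_j^*\ne0$, $u_j^*\ne0$, and $\omega_j^*\ne\pm\omega_k^*$ for $j\ne k$. By Lemma 5, $d=p$, so $\theta^*$ is an isolated nondegenerate point.

In case (ii), $\Theta_0$ contains the surface obtained by varying $(w_H,\zeta_H)$ and compensating in $\eta$. Near $\theta^*$ on this surface, $\mathcal T_\theta$ is spanned by the affine functions and the derivatives with respect to the first $r$ units. This space is constant. By Lemma 5, its dimension is $r(L+2)+L+1=p-2$. ∎

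Theorem 2 and case (i) establish the difference between overrealizable and regular targets that was conjectured in [1]. Case (ii) occurs on an open set of initial values. It shows that overrealizability alone does not imply eq.(10).

### 4.2 Overtraining in linear neural networks

Let $f(x)=C_0x$ with $\operatorname{rank}C_0=r\le H$, and let $\Sigma=\mathrm E[xx^T]$ be any positive definite matrix. The dimensions $L,M,H$ are arbitrary. For a true parameter $(A^*,B^*)$ we write

$$a=\operatorname{rank}A^*,\qquad b=\operatorname{rank}B^*.$$

To apply Theorem 3, we must show that noiseless learning avoids the degenerate true parameters. The related property of exponential convergence is known under imbalance or spectral gap conditions on the initial value ([14],[15]). We need almost every initial value, also for narrow networks. We use four known results.

- **(F1)** A bounded trajectory of an analytic gradient flow has a limit $\theta_\infty$ (Łojasiewicz). If the trajectory is not constant, the direction of $\theta(t)-\theta_\infty$ also converges ([16]).
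- **(F2)** For positive definite $\Sigma'$ and any $C'$, every critical point of $\mathrm{Tr}[(BA-C')\Sigma'(BA-C')^T]$ is a global minimum or has a negative Hessian eigenvalue ([17]).
- **(F3)** For a $C^2$ vector field, the points whose trajectories converge to an equilibrium having an eigenvalue of positive real part form a null set. This is the standard consequence of the center-stable manifold theorem (see [18]).
- **(F4)** Suppose that an equilibrium of a smooth vector field has a symmetric negative semidefinite linearization. Near it there is a locally invariant $C^{10}$ manifold, tangent to the kernel and containing all nearby equilibria. There is also a $C^1$ retraction onto this manifold that maps trajectories to trajectories ([19], Section 5.1).

**Lemma 6.** *For almost every initial value, (B) holds and the limit satisfies*

$$a=L\quad\text{or}\quad b=M\quad\text{or}\quad a+b=H+r. \tag{15}$$

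*A true parameter satisfying (15) is nondegenerate, with $d=LM-(L-a)(M-b)$.*

*Proof.* *Step 1: convergence.* Along the gradient flow of a function in (F2), $BA$ is bounded and $\Delta=AA^T-B^TB$ is constant. In the Frobenius norm,

$$\|AA^T\|^2=\mathrm{Tr}[AA^T\Delta]+\|BA\|^2,$$

so $A$ and $B$ are bounded. By (F1)–(F3), almost every trajectory converges to a global minimum. In particular, (B) holds almost everywhere.

*Step 2: local coordinates.* Write $C_0=B_0A_0$ with inner dimension $r$, and put

$$\mathbf A=\begin{pmatrix}A\\A_0\end{pmatrix},\qquad\mathbf B=(B,\,-B_0),\qquad\text{so that}\quad BA-C_0=\mathbf B\mathbf A.$$

Fix a true parameter $\theta^*$. Choose input and output bases in which the last $L-a$ columns of $\mathbf A^*$ and the last $M-b$ rows of $\mathbf B^*$ vanish. Split $\mathbf A$ into the corresponding column blocks $\mathbf A_1,\mathbf A_2$, and $\mathbf B$ into row blocks $\mathbf B_1,\mathbf B_2$. Near $\theta^*$, $\mathbf A_1$ is injective and $\mathbf B_1$ is surjective.

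The space $\mathcal T_{\theta^*}=\{B^*\delta A+\delta B\,A^*\}$ consists of the matrices with zero $(2,2)$ block. Its dimension is the stated $d$, and the map

$$e=(\mathbf B_1\mathbf A_1,\ \mathbf B_1\mathbf A_2,\ \mathbf B_2\mathbf A_1)$$

is a submersion into $\mathbb R^d$. On $\{e=0\}$, the remaining block factors through the space $\ker\mathbf B_1/\operatorname{im}\mathbf A_1$, whose dimension is $k=H+r-a-b$. If (15) holds, this block is empty or zero. Then $\Theta_0=\{e=0\}$ locally, which proves the last assertion.

Suppose now that (15) fails. In an analytic frame of the quotient space, write $\mathbf B_2\mathbf A_2=X_2X_1$ on $\{e=0\}$. Here $X_1$ is the $k\times(L-a)$ matrix induced by $\mathbf A_2$, and $X_2$ is the $(M-b)\times k$ matrix induced by $\mathbf B_2$.

The natural map $\ker B^*\to\ker\mathbf B^*/\operatorname{im}\mathbf A^*$ has kernel $A^*(\ker C_0)$, of dimension $a-r$. Its rank is $H-b-(a-r)=k$, so it is surjective. Varying the last columns of $A$ within $\ker B^*$ therefore produces every $X_1$, while $e$ and $X_2$ remain zero. The transposed argument applies to $X_2$.

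We can thus complete $e$ and $\xi=(X_1,X_2)$ to analytic coordinates $(e,\xi,y)$. In these coordinates,

$$K=\Phi_\theta(e,X_2X_1),$$

where $\Phi_\theta$ is an analytic family of positive definite quadratic forms. The nearby true parameters of ranks $(a,b)$ form the set $S=\{e=0,\ \xi=0\}$.

Let $(P_0,P)$ be the gradient of the form $\Phi_\theta$ at $(e,X_2X_1)$. Up to $O(K)$, the derivatives of $K$ in $e,X_1,X_2$ are $P_0$, $X_2^TP$ and $PX_1^T$. Moreover,

$$\langle P_0,e\rangle+\langle P,X_2X_1\rangle=2K.$$

If the first term is at least $K$, then $|P_0|\ge cK^{1/2}$. Otherwise, some singular value $\varsigma$ of $P$, with singular vectors $u,v$, satisfies $\varsigma\,u^TX_2X_1v\ge cK$. Then $\varsigma\ge cK^{1/2}$, and

$$\|X_2^TP\|\,\|PX_1^T\|\ge\varsigma^2|X_2^Tu|\,|X_1v|\ge cK^{3/2}.$$

In both cases $|\nabla K|\ge cK^{3/4}$ near $\theta^*$. A trajectory that stays near $\theta^*$ and converges to $\theta_\infty\in S$ therefore satisfies

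$$|\theta(t)-\theta_\infty|\le CK(\theta(t))^{1/4}. \tag{16}$$

*Step 3: such trajectories are exceptional.* It suffices to show that their starting points form a null set. Indeed, countably many of these neighborhoods cover the true parameters violating (15), and preimages of null sets under the flow are null. The retraction in (F4) is a submersion, so it suffices to prove the claim within the invariant manifold $\mathcal W$ of (F4).

The manifold $\mathcal W$ is a graph over $(\xi,y)$. The flow on it is the gradient flow of $K|_{\mathcal W}$ for the induced metric. Since $\mathcal W$ contains the nearby true parameters, the nonnegative function $K|_{\mathcal W}$ vanishes on $\{X_1=0\}$ and on $\{X_2=0\}$. Hence

$$K|_{\mathcal W}=P_y(\xi)+O(|\xi|^5),$$

where the polynomial $P_y$ is homogeneous of degree two in each of $X_1$ and $X_2$. With a positive definite matrix $J_y$, the flow reads

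$$\dot\xi=-J_y\nabla P_y(\xi)+O(|\xi|^4),\qquad\dot y=O(|\xi|^3).$$

Put $\xi=\varrho J_y^{1/2}n$ with $|n|=1$, and let $\tilde P_y(n)=P_y(J_y^{1/2}n)$. After division by $\varrho^2$, the vector field extends across $\varrho=0$ as a $C^2$ field

$$\varrho'=O(\varrho),\qquad y'=O(\varrho),\qquad n'=-\mathrm{grad}_{|n|=1}\,\tilde P_y(n)+O(\varrho). \tag{17}$$

The set $\{\xi=0\}$ is null in $\mathcal W$. Consider a trajectory in $\mathcal W$ with $\xi\ne0$ that converges to $\theta_\infty\in S$. By eq.(16), the quantities $|\theta-\theta_\infty|$, $K^{1/4}$ and $\varrho$ are comparable. By (F1), $n$ therefore converges to some $n_\infty$, and $\tilde P_{y_\infty}(n_\infty)>0$. Since $\varrho'=O(\varrho)$, the convergence takes infinite time in eq.(17), so the limit is an equilibrium of eq.(17).

Write $J_{y_\infty}^{1/2}n_\infty=(X_1,X_2)$, where both blocks are nonzero. On the plane of the vectors $J_{y_\infty}^{-1/2}(\beta_1X_1,\beta_2X_2)$, the function $\tilde P_{y_\infty}$ is a positive multiple of $(\beta_1\beta_2)^2$. On the unit circle of this plane, a critical point of the indefinite quadratic form $\beta_1\beta_2$ with positive value is a nondegenerate maximum. Hence the Hessian of $\tilde P_{y_\infty}$ on the sphere has a negative eigenvalue at $n_\infty$.

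The sphere $\{\varrho=0,\ y=y_\infty\}$ is invariant under eq.(17), so the equilibrium has a positive eigenvalue. Applying (F3) to eq.(17) proves the claim. ∎

Let $Z$ be an $(M-r)\times(L-r)$ matrix of independent standard normal variables, with singular values $\lambda_1\ge\lambda_2\ge\cdots$. Let $Z_0$ be its lower right $(M-b)\times(L-a)$ block, and put

$$Y=\|Z_0\|^2-\sum_{i>H-r}\lambda_i^2. \tag{18}$$

**Theorem 4 (Amount of overtraining in LNN).** *For almost every initial value, the following holds, with $a,b$ the ranks at the limit of noiseless learning. If $t_N/\log N\to\infty$ and $t_N/N\to0$, then*

$$NE_{gen}(t_N)\to\sigma^2\chi^2_{LM-(L-a)(M-b)},\qquad N\big(E_{gen}(\infty)-E_{gen}(t_N)\big)\to\sigma^2Y$$

*in law. We have $Y>0$ almost surely if $r<H$, $a<L$ and $b<M$, and $Y=0$ otherwise. In particular, if $r<H<\min\{L,M\}$, then*

$$\Pr\{E_{gen}(t_N)<E_{gen}(\infty)\}\to1.$$

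*Proof.* The first limit follows from Lemma 6 and Theorem 3.

The empirical input covariance is positive definite with probability tending to one. By Step 1 of Lemma 6 and Fubini's theorem, for almost every initial value, learning converges almost surely on this event to a global minimum of $K_N$. The asymptotic error of this minimum is due to Fukumizu ([20]). We recall the argument, since we need its joint law with $G(\theta^*)$.

Represent the map $x\mapsto Cx$ by $C\Sigma^{1/2}$, so that the norm of $\mathcal H$ becomes the Frobenius norm. Choose orthonormal bases adapted to $\operatorname{im}C_0\subset\operatorname{im}B^*$ and to the row spaces of $C_0\Sigma^{1/2}$ and $A^*\Sigma^{1/2}$. On linear maps, $W$ is represented by $\sigma\tilde Z$, where $\tilde Z$ is an $M\times L$ standard normal matrix with lower right block $Z$. The description of $\mathcal T_{\theta^*}$ in Lemma 6 gives

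$$G(\theta^*)=\sigma^2\big(\|\tilde Z\|^2-\|Z_0\|^2\big).$$

As a function of $D=\sqrt N(BA-C_0)\Sigma^{1/2}$, the quadratic $NK_N$ converges to $\|D-\sigma\tilde Z\|^2-\sigma^2\|\tilde Z\|^2$. Let $D_{22}$ be the lower right $(M-r)\times(L-r)$ block of $D$. By the Schur complement, for bounded $D$ the constraint $\operatorname{rank}BA\le H$ reads

$$\operatorname{rank}\big(D_{22}+O(\varepsilon)\big)\le H-r,$$

where the correction does not involve $D_{22}$. The minimizers are bounded because $D=0$ is feasible. Each of their limit points is thus a point of the cone $\{\operatorname{rank}D_{22}\le H-r\}$ nearest to $\sigma\tilde Z$. By the Eckart–Young theorem,

$$NE_{gen}(\infty)\to\sigma^2\Big(\|\tilde Z\|^2-\sum_{i>H-r}\lambda_i^2\Big).$$

Subtracting $G(\theta^*)$ gives the second limit.

If $r=H$, then $Z_0=Z$ and $Y=0$. If $a=L$ or $b=M$, then $H\ge\min\{L,M\}$ and both terms of eq.(18) vanish.

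In the remaining case, (15) gives $(a-r)+(b-r)=H-r>0$. Let $Z'$ be $Z$ with the block $Z_0$ replaced by zero. Its rank is at most $H-r$. Hence $Y\ge0$, with equality only if $Z'$ is a best approximation of $Z$ of rank at most $H-r$. That would require $Z'^T(Z-Z')=0$ and $(Z-Z')Z'^T=0$. Since $a>r$ or $b>r$, one of these matrices contains the product of $Z_0$ with an independent nonempty Gaussian block. It is almost surely nonzero, so $Y>0$. ∎

The stopping time $t_N$ requires neither validation data nor knowledge of $r$. By (15), the gain $Y$ vanishes for $H\ge L+M-r-1$, so very redundant linear networks behave like regular ones in this respect.

For the network in the experiment of [1], where $L=M=2$, $H=1$ and $r=0$, we have $d=2$ and $\mathrm E\lambda_2^2=2-\pi/2$. The mean of the limit law of $NE_{gen}$ therefore rises from $2\sigma^2$ to $(2+\pi/2)\sigma^2$.

The exactly balanced initial values of [1] form a null set, and Theorem 4 makes no claim about them. In our time unit, the interval found in [1] lies between the orders $\sqrt N$ and $\sqrt N\log N$. For almost every initial value, the favorable interval extends over the whole range $\log N\ll t\ll N$.

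## 5 Conclusion

We proved that, on the time scale $N$, batch learning of an analytic model loses in generalization error what it gains in empirical error. For MLP this yields overtraining whenever noiseless learning reaches the target with a free unit, however singular the limit is. Regular targets, and some overrealizable configurations, give flat curves. For LNN we obtained the exact condition and the limit law for almost every initial value.

The results concern continuous time and a network of fixed size. For MLP, the convergence of noiseless learning remains a hypothesis. A complete classification of the limits without a free unit is left open.

## References

[1] K. Fukumizu. Dynamics of batch learning in multilayer neural networks. In Proceedings of ICANN'98, 1998. See also: Effect of batch learning in multilayer neural networks. In Proceedings of ICONIP'98, 1998.

[2] S. Amari, N. Murata, K.-R. Müller, M. Finke, and H. H. Yang. Asymptotic statistical theory of overtraining and cross-validation. IEEE Transactions on Neural Networks, 8(5):985–996, 1997.

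[3] L. Jiang, Y. Chen, and L. Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. arXiv:2203.02839, 2022.

[4] L. Ding, Z. Qin, L. Jiang, J. Zhou, and Z. Zhu. A validation approach to over-parameterized matrix and image recovery. arXiv:2209.10675, 2022.

[5] A. Montanari and P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269, 2025.

[6] A. A. Maleknia and Y. Sato. Plateaus, optima, and overfitting in multi-layer perceptrons: a saddle-saddle-attractor scenario. arXiv:2604.02393, 2026.

[7] S. Amari, H. Park, and T. Ozeki. Singularities affect dynamics of learning in neuromanifolds. Neural Computation, 18(5):1007–1065, 2006.

[8] S. Watanabe. Algebraic Geometry and Statistical Learning Theory. Cambridge University Press, 2009.

[9] R. C. Gunning and H. Rossi. Analytic Functions of Several Complex Variables. Prentice-Hall, 1965.

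[10] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. Duke Mathematical Journal, 84(2):497–540, 1996.

[11] M. Kashiwara and P. Schapira. Sheaves on Manifolds, Chapter VIII. Springer, 1990.

[12] K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. Neural Networks, 9(5):871–879, 1996.

[13] Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. In Proceedings of ICLR, 2022.

[14] N. Xiong, L. Ding, and S. S. Du. How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. arXiv:2310.01769, 2023.

[15] S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

[16] K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. Annals of Mathematics, 152(3):763–792, 2000.

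[17] Z. Zhu, D. Soudry, Y. C. Eldar, and M. B. Wakin. The global optimization geometry of shallow linear neural networks. Journal of Mathematical Imaging and Vision, 62:279–292, 2020.

[18] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. Mathematical Programming, 176:311–337, 2019.

[19] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua. Methods of Qualitative Theory in Nonlinear Dynamics, Part I. World Scientific, 1998.

[20] K. Fukumizu. Generalization error of linear neural networks in unidentifiable cases. In Proceedings of ALT'99, Lecture Notes in Artificial Intelligence 1720, pp. 51–62, 1999.
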